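# Competitive Online Optimization with Multiple Inventories: A Short Analysis of the Divide-and-Conquer Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the online trading of $N$ capacity-limited inventories under per-slot allowance and rate constraints. The revenue functions are concave and differentiable, vanish at zero, and have slopes in a known positive interval whose endpoints have ratio $\theta$. Lin, Mo, Su, and Chen showed that their algorithm A&P guarantees a competitive ratio (CR) of $\ln\theta+1$ if $N\le\ln\theta+1$, and of $1/[1-e^{-1/(\ln\theta+1)}]$ otherwise. We give a short, self-contained proof for the same algorithm under the same assumptions. Feasibility follows from a sum that telescopes at every price, so no worst-case input has to be identified. The revenue guarantee follows from a sum that telescopes at every capacity, so no dual program has to be written down or fitted.

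## 1 INTRODUCTION

A seller holds $N$ inventories with capacities $C_i>0$ and trades them over $T$ slots. Selling $v$ units of inventory $i$ at slot $t$ earns $g_{i,t}(v)$. The sales at slot $t$ are restricted by a common allowance $A_t$ and by individual rate limits $\delta_{i,t}$. Lin, Mo, Su, and Chen [1] formulate the problem as

$$
\begin{aligned}
\text{OOIC-M}:\quad\max\ &\sum_{i\in[N]}\sum_{t\in[T]} g_{i,t}(v_{i,t})\\
\text{s.t. }\ &\sum_t v_{i,t}\le C_i,\qquad \sum_i v_{i,t}\le A_t,\qquad 0\le v_{i,t}\le\delta_{i,t}.
\end{aligned}
$$

As in [1], we take $\delta_{i,t}\le A_t$ without loss of generality, and we assume that on $[0,\delta_{i,t}]$

- $g_{i,t}$ is concave and differentiable, and $g_{i,t}(0)=0$;
- $g'_{i,t}$ takes values in $[p_{\min},p_{\max}]$, where $p_{\min}>0$.

Let $\theta=p_{\max}/p_{\min}$. An online algorithm knows $N$, the capacities, $p_{\min}$, and $p_{\max}$, but not $T$. It learns the data of slot $t$ when that slot begins and must then fix the slot's sales. Its CR is the supremum of $OPT/ALG$ over all inputs, where $OPT$ is the optimal value of OOIC-M and $ALG$ is the online revenue.

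We give a new proof of the main theorem of [1], the guarantee for the algorithm A&P$(\ln\theta+1)$, restated as Theorem 5 below. The proof occupies Secs. 2.2–2.5 and uses only calculus and concavity. It rests on two observations.

First, the amount sold in a slot is bounded by a weighted integral, over prices, of the growth of a single-inventory offline solution. The weights do not depend on the slot, so the bound telescopes.

Second, the pseudo-cost used by the algorithm is the expected marginal value of an inventory whose capacity is random. One tangent-line inequality then gives a telescoping bound on the revenue, and the definition of the pseudo-cost supplies the constant.

Sec. 2.6 compares the proof with earlier ones and credits the ideas it borrows.

## 2 OUR APPROACH AND RESULTS

### 2.1 Algorithm Structure

We first recall A&P$(\pi)$ from [1], where $\pi\ge1$ is a parameter. At slot $t$, Step-I gives each inventory $i$ an allowance $\hat a_{i,t}$ and a surrogate revenue function $\tilde g_{i,t}$. These define a single-inventory subproblem. Its optimal value with capacity $x\ge0$ and a tentative current allowance $a$ is

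$$
G_{i,t}(x,a)=\max\Big\{\sum_{\tau\le t}\tilde g_{i,\tau}(v_\tau):\ \sum_{\tau\le t}v_\tau\le x,\ \ 0\le v_\tau\le\hat a_{i,\tau}\ (\tau<t),\ \ 0\le v_t\le a\Big\}.
$$

We write $G_{i,t}(x)=G_{i,t}(x,\hat a_{i,t})$ and $G_{i,0}=0$.

**Step-I.** If $N\le\pi$, set $\tilde g_{i,t}=g_{i,t}$ and $\hat a_{i,t}=\delta_{i,t}$. If $N>\pi$, set $\tilde g_{i,t}(v)=\pi g_{i,t}(v/\pi)$ and let $(\hat a_{i,t})_i$ be any optimal solution of

$$
\text{AAt-A}(\pi):\quad\max\sum_i\Big(\tilde g_{i,t}(a_i)-\int_0^{a_i}\Psi_{i,t}(a)\,da\Big)\quad\text{s.t. }\sum_i a_i\le\pi A_t,\quad 0\le a_i\le\pi\delta_{i,t}.
$$

The pseudo-cost here is

$$
\Psi_{i,t}(a)=f_i(C_i)\,G_{i,t}(C_i,a)-\frac1{\pi C_i}\int_0^{C_i}G_{i,t}(x,a)f_i(x)\,dx,
\qquad f_i(x)=\frac{e^{x/(\pi C_i)}}{\pi C_i(e^{1/\pi}-1)}.\tag{1}
$$

**Step-II.** Sell the amount $\hat v_{i,t}$ determined by

$$
g_{i,t}(\hat v_{i,t})=\frac1\pi\big(G_{i,t}(C_i)-G_{i,t-1}(C_i)\big).\tag{2}
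$$

In both cases of Step-I, $\tilde g_{i,t}$ satisfies the two assumptions of Sec. 1 on its domain, and

$$
\tilde g_{i,t}(v)\le\pi g_{i,t}(v/\pi).\tag{3}
$$

This is an equality if $N>\pi$. If $N\le\pi$, it follows from concavity and $g_{i,t}(0)=0$.

### 2.2 The Single-Inventory Subproblem

In Lemmas 1–3 we fix an inventory and drop the index $i$. Integrals in $p$ run over $[0,p_{\max}]$ unless limits are shown. Define

$$
q_t(p)=\text{length of }\{u\in[0,\hat a_t]:\tilde g_t'(u)>p\},\qquad y_t(p)=\sum_{\tau\le t}q_\tau(p).
$$

Thus $y_t(p)$ is the allowance received so far whose marginal revenue exceeds $p$. By concavity, the set defining $q_t(p)$ is an initial segment of $[0,\hat a_t]$. Slicing the area under $\tilde g'_t$ horizontally therefore gives

$$
\tilde g_t(v)=\int\min\{v,q_t(p)\}\,dp,\qquad 0\le v\le\hat a_t.\tag{4}
$$

The optimal value has the same form.

**Lemma 1.** *For any choice of allowances and any $x\ge0$, we have $G_t(x)=\int\min\{x,y_t(p)\}\,dp$.*

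*Proof.* Let $(v_\tau)$ attain $G_t(x)$. By (4), it suffices to show for each $p$ that

$$\sum_{\tau\le t}\min\{v_\tau,q_\tau(p)\}=\min\{x,y_t(p)\}.$$

The left side is clearly at most the right side. Suppose it is smaller. Since it is below $y_t(p)$, some $\tau$ has $v_\tau<q_\tau(p)$, and hence $\tilde g'_\tau(v_\tau)>p$. Since it is below $x$, either some capacity is unused, or some $s$ has $v_s>q_s(p)$ and hence $\tilde g'_s(v_s)\le p$. Raising $v_\tau$ slightly, at the expense of $v_s$ in the second case, contradicts optimality. ∎

### 2.3 Step-II: Telescoping at Every Price

**Lemma 2.** *Equation (2) has a unique solution $\hat v_t$. Moreover, $\hat v_t\le\hat a_t/\pi$ and $\sum_t\hat v_t\le(\ln\theta+1)\,C/\pi$.*

*Proof.* Let $d_t(p)=\min\{C,y_t(p)\}-\min\{C,y_{t-1}(p)\}$. Then

$$0\le d_t(p)\le q_t(p),\qquad\sum_t d_t(p)\le C.$$

By Lemma 1, $G_t(C)-G_{t-1}(C)=\int d_t$. This number lies between $0$ and $\int q_t=\tilde g_t(\hat a_t)$, so it equals $\tilde g_t(z_t)$ for some $z_t\in[0,\hat a_t]$. By (3), the right side of (2) lies between $0$ and $g_t(z_t/\pi)$. Since $g_t$ is continuous and strictly increasing, (2) has a unique solution, and $\hat v_t\le z_t/\pi\le\hat a_t/\pi$.

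It remains to bound $\sum_t z_t$. Let $\mu=\tilde g_t'(z_t)\in[p_{\min},p_{\max}]$. We have $q_t(p)\ge z_t$ for $p<\mu$, and $q_t(p)\le z_t$ for $p\ge\mu$. Hence (4) gives

$$
\mu z_t+\int_\mu^{p_{\max}}q_t=\tilde g_t(z_t)=\int d_t\le\int_0^\mu d_t+\int_\mu^{p_{\max}}q_t .
$$

Cancel the common term and divide by $\mu$. As $\mu\ge\max\{p,p_{\min}\}$ for $p\le\mu$, we obtain

$$
z_t\le\int\frac{d_t(p)}{\max\{p,p_{\min}\}}\,dp.\tag{5}
$$

Summing over $t$ yields $\sum_t z_t\le C\int dp/\max\{p,p_{\min}\}=C(1+\ln\theta)$. ∎

### 2.4 Step-I: Telescoping at Every Capacity

In this subsection $N>\pi$. The function $f_i$ in (1) is a probability density on $[0,C_i]$. Let $X_i$ be a random capacity with this density. It is used only in the analysis. We write $G'$ for the right derivative of $G$ in $x$, and set $\psi_{i,t}=\Psi_{i,t}(\hat a_{i,t})$.

**Lemma 3.** *Each $G_t$ is concave, each $\Psi_t$ is continuous, $\psi_t=\mathbb E\,G_t'(X)$, and $0\le\psi_1\le\dots\le\psi_T$.*

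*Proof.* By Lemma 1, $G_t$ is concave and Lipschitz, $G_t(0)=0$, and $G_t'(x)=\int\mathbf 1[x<y_t(p)]\,dp$. Since $f'=f/(\pi C)$, integration by parts in (1) gives

$$
\psi_t=\int_0^C G_t'(x)f(x)\,dx=\int\Pr[X<y_t(p)]\,dp.\tag{6}
$$

This is nonnegative and nondecreasing in $t$, because $y_t(p)$ is. The same formula gives $\Psi_t(a)$ when $\hat a_t$ is replaced by $a$. Its integrand is bounded and continuous in $a$, so $\Psi_t$ is continuous. ∎

In particular, AAt-A$(\pi)$ has a differentiable objective and attains its maximum.

**Lemma 4.** *If $N>\pi$, then*

$$\pi\cdot OPT\le\frac1{1-e^{-1/\pi}}\sum_iG_{i,T}(C_i).$$

*Proof.* A solution for the first $t-1$ slots can be extended by selling $\hat a_{i,t}$ at slot $t$, provided the capacity grows by that amount. This fact and the concavity of $G_{i,t}$ give, for every $x\ge0$,

$$
G_{i,t-1}(x)+\tilde g_{i,t}(\hat a_{i,t})\le G_{i,t}(x+\hat a_{i,t})\le G_{i,t}(x)+\hat a_{i,t}\,G'_{i,t}(x).\tag{7}
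$$

Next, consider the concave function $\sum_i(\tilde g_{i,t}(a_i)-\psi_{i,t}a_i)$. At $(\hat a_{i,t})_i$ it has the same gradient as the objective of AAt-A$(\pi)$. By first-order optimality, $(\hat a_{i,t})_i$ maximizes it over the same convex feasible set.

If $v^*$ is optimal for OOIC-M, then $(\pi v^*_{i,t})_i$ lies in that set. Therefore

$$
\begin{aligned}
\pi\sum_i\big(g_{i,t}(v^*_{i,t})-\psi_{i,t}v^*_{i,t}\big)
&\le\sum_i\big(\tilde g_{i,t}(\hat a_{i,t})-\psi_{i,t}\hat a_{i,t}\big)\\
&\le\sum_i\mathbb E\big[G_{i,t}(X_i)-G_{i,t-1}(X_i)\big],
\end{aligned}
$$

where the second inequality is the expectation of (7) at $x=X_i$. Sum over $t$, and use $\sum_t\psi_{i,t}v^*_{i,t}\le C_i\psi_{i,T}$, which follows from Lemma 3. This gives

$$
\pi\cdot OPT\le\sum_i\big(\pi C_i\psi_{i,T}+\mathbb E\,G_{i,T}(X_i)\big)=\sum_i\pi C_if_i(C_i)\,G_{i,T}(C_i).
$$

The equality is definition (1), rearranged. Finally, $\pi C_if_i(C_i)=1/(1-e^{-1/\pi})$. ∎

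### 2.5 Competitive Analysis

**Theorem 5** (Lin, Mo, Su, and Chen [1])**.** *Under the assumptions of Sec. 1, A&P$(\ln\theta+1)$ is feasible for OOIC-M and guarantees $OPT\le c\cdot ALG$ on every input, where*

$$
c=\begin{cases}\ln\theta+1,&N\le\ln\theta+1,\\[2pt] 1/\big[1-e^{-1/(\ln\theta+1)}\big],&\text{otherwise.}\end{cases}
$$

*Proof.* Let $\pi=\ln\theta+1$. Lemma 2 gives the capacity constraints, and summing (2) gives

$$\pi\cdot ALG=\sum_iG_{i,T}(C_i).\tag{8}$$

Suppose $N\le\pi$. Then $\hat v_{i,t}\le\delta_{i,t}/\pi\le A_t/N$, so the rate and allowance constraints hold. The offline optimal sales of inventory $i$ are feasible for its subproblem. Hence $OPT\le\sum_iG_{i,T}(C_i)=\pi\cdot ALG$.

Suppose $N>\pi$. The rate and allowance constraints follow from $\hat v_{i,t}\le\hat a_{i,t}/\pi$ and the constraints of AAt-A$(\pi)$. Lemma 4 and (8) give the ratio. ∎

The extended abstract of [1] displays these guarantees with an equality sign. The first value is the exact CR for every $N\le\ln\theta+1$. The second is the exact supremum of the CR over all larger $N$ and all capacities, but for a fixed $N$ it must be read as an upper bound. Appendix A proves these side remarks, which the proof above does not use.

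### 2.6 Comparison with Existing Analyses

*Step-II.* Rule (2) comes from the CR-Pursuit framework [2]. In [1], its capacity bound is obtained by extending a result of [2] to rate limits and then arguing that the worst-case revenue functions fall within the scope of that result. The analysis in [2] in turn studies worst-case inputs by interchanging slots. Inequality (5) replaces this chain of reductions and holds on every input. Its logarithmic weighting is classical in one-way trading [3]. For unit demands and a discrete price set, Ma, Simchi-Levi, and Teo [4] track the offline optimum by price levels in a related way.

*Step-I.* This step generalizes online allocation with free disposal [5]. Describing an inventory by the amount it holds above each price is an idea of Devanur, Huang, Korula, Mirrokni, and Yan [6], and Lemma 1 is its form for concave revenues. Niazadeh and Udwani [7] give a recent treatment of linear revenues without augmentation. They build a dual solution from the KKT multipliers of each slot's program and verify approximate dual feasibility by cases, using a scalar identity at each price. Patton [8] obtains the fraction $1-1/e$ for general concave objectives with diminishing returns.

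Lemma 4 also prices the capacity constraints, so it is Lagrangian in spirit. However, it treats concave revenues, rate limits, and augmentation together, with no multipliers for the per-slot constraints and no cases. Inequality (7) is a variant of the increment bound in [2, Lemma 2], which is stated at the true capacity. Reading a dual price as an expectation is familiar from the randomized primal-dual method [9]. What we add is to average (7) over the random capacity, after which (1) closes the argument.

*Threshold algorithms.* Ma and Simchi-Levi [10] and Sun et al. [11] analyze different algorithms and obtain bounds below $\ln\theta+2$ that do not depend on $N$. The bound of [10] is at least as good as the second value in Theorem 5. These analyses do not cover A&P, and their multi-inventory bounds do not reach the first value.

## 3 CONCLUDING REMARKS

The guarantee for A&P follows from one formula for the single-inventory optimum and two one-slot inequalities, (5) and (7). The proof also shows where each constant comes from. The factor $\ln\theta+1$ is the total weight of the prices in (5). The factor $1/(1-e^{-1/\pi})$ is the boundary term $\pi C_if_i(C_i)$ of the pseudo-cost. We do not determine the exact CR of A&P for a fixed $N>\ln\theta+1$. It would be interesting to know whether a capacity distribution that depends on $N$ improves the guarantee in that range.

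## REFERENCES

[1] Q. Lin, Y. Mo, J. Su, and M. Chen. Competitive online optimization with multiple inventories: A divide-and-conquer approach. *Proc. ACM Meas. Anal. Comput. Syst.*, 2022. arXiv:2202.02975. Extended abstract in *SIGMETRICS/PERFORMANCE*, 2022.

[2] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao. Competitive online optimization under inventory constraints. *Proc. ACM Meas. Anal. Comput. Syst.*, 2019. arXiv:1901.09161.

[3] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

[4] W. Ma, D. Simchi-Levi, and C.-P. Teo. On policies for single-leg revenue management with limited demand information. arXiv:1810.10900.

[5] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. *WINE*, 2009.

[6] N. R. Devanur, Z. Huang, N. Korula, V. S. Mirrokni, and Q. Yan. Whole-page optimization and submodular welfare maximization with online bidders. *ACM Trans. Econ. Comput.*, 2016.

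[7] R. Niazadeh and R. Udwani. Modern primal-dual frameworks for prior-free online resource allocation. arXiv:2606.15501, 2026.

[8] K. Patton. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266, 2025.

[9] N. R. Devanur, K. Jain, and R. D. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. *SODA*, 2013.

[10] W. Ma and D. Simchi-Levi. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. *Operations Research*, 2020. arXiv:1905.04770.

[11] B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. *Proc. ACM Meas. Anal. Comput. Syst.*, 2020. arXiv:2010.00412.

## A TIGHTNESS OF THE TWO VALUES

Let $\pi=\ln\theta+1$ and scale prices so that $p_{\min}=1$. All revenue functions below are $g_{i,t}(v)=v$.

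**The first value is exact.** Take one slot in which only inventory 1 has a positive rate limit. Then $G_{1,1}(C_1)=OPT$, so $OPT=\pi\cdot ALG$ by (8).

For the remaining two claims, let $N>\pi$ and $C_i=1$. Call the total allowance received by an inventory its *load*. At load $\ell$, the subproblem has value $\min\{1,\ell\}$. By (6), the pseudo-cost at a further allowance $a$ is $\Pr[X<\ell+a]$. It increases strictly until $\ell+a=1$, and equals $1$ from then on.

**The second value is approached as $N\to\infty$.** We use the standard upper-triangular input from online matching. Let $T=N$ and $A_t=1$, with $\delta_{i,t}=1$ for $i\ge t$ and $\delta_{i,t}=0$ otherwise. Then $OPT=N$.

Let $k<N$ be the largest integer with $\sum_{t\le k}\pi/(N-t+1)<1$. Comparing this sum with a logarithm gives $k/N\to1-e^{-1/\pi}$. In each slot $t\le k$, the unique solution of AAt-A$(\pi)$ splits $\pi$ equally among the inventories $i\ge t$. Indeed, their objective terms are identical and concave, and are strictly increasing and strictly concave near the equal split.

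After slot $k$, the loads sum to $\pi k$ and the first $k$ inventories receive nothing more. Each other inventory has load at least $1-\pi/(N-k)$, by the maximality of $k$. Thus $\sum_iG_{i,T}(1)\le\pi k+\pi$, and (8) gives

$$OPT/ALG\ge N/(k+1)\to1/(1-e^{-1/\pi}).$$

**The second value need not be exact for fixed $N$.** Let $\theta=1$ and $N=2$, so that $\pi=1$. If both final loads are below $1$, every slot sells as much as its allowance and rate limits permit. If both are at least $1$, both inventories sell out. In either case $ALG=OPT$.

Otherwise, say inventory 1 has final load $s<1$ and $ALG=1+s$. Consider a slot with $\hat a_{1,t}<\delta_{1,t}$. Optimality forces $\hat a_{1,t}+\hat a_{2,t}=A_t\ge\delta_{1,t}$, so $\hat a_{2,t}>0$. It then also forces $\psi_{2,t}\le\psi_{1,t}$, so inventory 2 has load at most $s$ after this slot. Inventory 2 therefore receives at most $s$ in all such slots together, and $\sum_t\delta_{1,t}\le2s$. It follows that

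$$OPT\le1+\min\{1,2s\}\le\tfrac43(1+s).$$

The CR in this case is at most $4/3<e/(e-1)$. ∎
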